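# The Price of Independent Sampling in Tracking Simplicial Complexes through a First-Order Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the triangles of a time-varying simplicial complex can be tracked from sampled edge flows. We use the observation model of topological least-mean-squares (LMS) algorithms, with a known filter of first order in the upper Laplacian, white Gaussian input and noise, and triangles that flip independently. Each edge lies in $\Delta$ candidate triangles, the graph has size polynomial in $\Delta$, and the sampling rate per edge is $o(1/\Delta)$ and at least inverse polynomial. Fix the number $\rho$ of flips per sample and let $\Delta\to\infty$. Under independent sampling with constant probabilities, the best mean-square deviation per edge, over all probabilities and trackers, is $\Delta^{\min\{1,2\rho\}+o(1)}$. Over all sampling policies with the same average rate it is $\Delta^{2\rho/(1+2\rho)+o(1)}$, attained by sampling in bursts. Both upper bounds use exhaustive search. Finally, on a tripartite example with weak input on the sampled edges, the LMS topology recursion has deviation $\Delta^{1-o(1)}$ for every step-size and threshold, although both upper bounds remain attainable.

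**Index Terms:** Adaptive learning, simplicial complexes, topology inference, sampling, information-theoretic limits.

## I. Introduction

Simplicial complexes describe interactions among more than two entities, and their Hodge Laplacians provide filters for signals on edges [2]. Often the graph is known, while the filled triangles are hidden and change over time. Marinucci, Battiloro and Di Lorenzo [1] address this setting with an adaptive framework. Following the graph method of [3], they sample each edge independently with a tunable probability. They estimate the triangles by a thresholded LMS recursion, and show numerically that it follows occasional changes. This raises two questions: how much could a better tracker gain, and how much is lost in the sampling mechanism itself?

Later works develop Kalman-type methods for inferring or tracking higher-order structure [4], [5]. Related tracking problems have been studied for sparse signals [6] and for LMS with Markov parameters [7]. To our knowledge, none of these determines the optimal error as a function of the sampling policy. The closest result concerns a static vector. Building on [8], Reeves, Xu and Zadik [9] identify $2k\log(\Delta/k)/\log(1+k/\sigma^2)$ as the number of Gaussian measurements needed for almost exact recovery of a $k$-sparse binary vector of length $\Delta$, when $k=o(\Delta)$ and $k/\sigma^2$ is large. We show that this static threshold predicts the tracking limit for the best schedule, and that independent sampling falls short of it by a power of $\Delta$.

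**Contributions.** We consider a known first-order upper filter, Gaussian signals, independent flips and sparse sampling, as specified in Assumptions 1–4. With $\rho$ flips per sample, the results are as follows.

- Over all sampling policies and trackers, the optimal error exponent is $2\rho/(1+2\rho)$.
- Under the sampling mechanism of [1], the optimal exponent is $\min\{1,2\rho\}$. The lower bound is our main result. It holds for every probability vector and every tracker, without computational restrictions.
- On a tripartite example with weak input on the sampled edges, a class of algorithms containing the recursion of [1] has exponent $1$ for every $\rho>0$.

The proofs use the comparison of entropy with capacity from [9], [10], and union bounds of tree-code type, as in [11]. They also use the standard device of drawing a second sample from the posterior. The new step shows that independent samples necessarily spend part of their capacity revealing *when* the triangles flipped.

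**Outline.** Section II gives the model. Sections III and IV treat arbitrary and independent sampling. Section V considers LMS-type algorithms, and Section VI concludes. The proofs are in the appendices.

**Notation.** Edges are indexed by $i$ and candidate triangles by $j$. We write $H$ for entropy, $\mathsf h$ for differential entropy, $h_b$ for binary entropy and $I$ for mutual information. Logarithms are natural. Standard information and concentration inequalities can be found in [12], [13].

## II. Background

### A. Signal Model

Consider a known graph with $E$ edges and $T$ cliques of size three, called *candidates*. Candidate $j$ has signed incidence vector $\mathbf b_j$ and indicator $t_j(n)\in\{0,1\}$. The upper Laplacian is $\mathbf L_u(n)=\sum_jt_j(n)\mathbf b_j\mathbf b_j^T$, and the lower Laplacian $\mathbf L_d$ is known. The model of [1] is

$$\mathbf y(n)=\mathbf D(n)\Big[\sum_{m=0}^Mh_{m,u}\mathbf L_u(n)^m\mathbf x(n-m)+\sum_{m=1}^Mh_{m,d}\mathbf L_d^m\mathbf x(n-m)+\mathbf v(n)\Big].$$

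The input $\mathbf x$ is observed. The mask $\mathbf D(n)=\mathrm{diag}(d_i(n))$ has $d_i(n)=1$ when edge $i$ is sampled, and $d_i(n)=0$ otherwise.

*Assumption 1 (Regularity):* Every edge lies in exactly $\Delta$ candidates, so $T=E\Delta/3$.

*Assumption 2 (Signals):* The filter is known, $h_{1,u}=1$, and $h_{m,u}=0$ for $m\ge2$. The vectors $\mathbf x(n)\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf v(n)\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are all independent.

*Assumption 3 (Drift):* The indicators are stationary Markov chains, independent of each other and of the signals. Each flips with probability $\varepsilon$ per instant.

After subtracting the known terms, a sample of edge $i$ reads

$$y_i(n)=\mathbf c_i(n)^T\mathbf t_i(n)+v_i(n),\qquad c_{ij}(n)=x_i(n-1)+u_{ij}(n).\tag{1}$$

Here $\mathbf t_i$ collects the $\Delta$ indicators at edge $i$, and $u_{ij}(n)$ is a signed sum of the entries of $\mathbf x(n-1)$ on the other two edges of $j$. For fixed $i$, the $u_{ij}(n)$ are independent $\mathcal N(0,2)$ variables. Different edges share both indicators and inputs.

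### B. Sampling and Tracking

A *policy* chooses $\mathbf D(n)$ from earlier outputs, the inputs and private randomness. It has rate at most $\bar p$ if

$$\limsup_{N\to\infty}\frac1{NE}\sum_{n\le N}\sum_i\mathbb E\,d_i(n)\le\bar p.$$

The policy is *independent* if, as in [1], the $d_i(n)$ are Bernoulli variables with time-invariant means $p_i$, independent of each other and of the signals and indicators.

A *tracker* computes $\hat{\mathbf t}(n)\in\mathbb R^T$ from the data up to time $n$. Its mean-square deviation per edge is

$$\mathrm{MSD}=\limsup_{N\to\infty}\frac1{NE}\sum_{n\le N}\mathbb E\|\mathbf t(n)-\hat{\mathbf t}(n)\|^2.$$

The constant estimate $1/2$ gives $\mathrm{MSD}=\Delta/12$. Let $\mathrm{MSD}_{\rm all}$ be the infimum over all trackers and policies of rate at most $\bar p$. Let $\mathrm{MSD}_{\rm ind}$ be the same infimum restricted to independent policies. The number of flips per sample is

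$$\rho=\frac{\varepsilon T}{\bar pE}=\frac{\varepsilon\Delta}{3\bar p}.$$

*Assumption 4 (Sparse sampling):* We let $\Delta\to\infty$ with $\rho,\sigma>0$ fixed. For some constant $C$, we have $E\le\Delta^C$ and $\Delta^{-C}\le\bar p=o(1/\Delta)$.

For example, Assumptions 1 and 4 cover the complete graph on $V$ vertices, with between $1$ and $o(V)$ edges sampled per instant on average.

## III. Tracking with Arbitrary Sampling

Suppose that $K$ flips per edge have occurred since the complex was last known. A sample then carries about $\frac12\log K$ nats, while locating a flip costs about $\log(\Delta/K)$ nats. The balance $\rho\log(\Delta/K)=\frac12\log K$ suggests the following result.

**Theorem 1.** *Under Assumptions 1–4,*

$$\mathrm{MSD}_{\rm all}=\Delta^{\frac{2\rho}{1+2\rho}+o(1)}.$$

*The upper bound is attained with a deterministic periodic schedule.*

*Proof:* See Appendix B.

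The schedule samples all edges during a short burst, in which the complex barely changes, and then remains idle. In particular, adapting the sampling to the data cannot improve the exponent.

## IV. Tracking with Independent Sampling

Independent sampling spreads the observations of each edge evenly over time. They therefore depend on the flip times as well as on the final complex. We prove that, for $\rho<1/2$ and suitably balanced probabilities, the data and the two end states determine almost all of this timing information. It amounts to $\log K$ further nats per flip, and the balance becomes $\rho\log\Delta=\frac12\log K$.

**Theorem 2.** *Under Assumptions 1–4,*

$$\mathrm{MSD}_{\rm ind}=\Delta^{\min\{1,2\rho\}+o(1)}.$$

*Proof:* See Appendix C.

**Remark 1.** Under these assumptions, an exponent $a\in(0,1)$ requires $2/a$ samples per flip with independent sampling, and $2/a-2$ with the best policy. Independent sampling thus costs exactly two additional samples per flip at every such exponent. At $\rho=1/2$, no choice of probabilities improves on the trivial exponent $1$, while bursts give $\mathrm{MSD}=\Delta^{1/2+o(1)}$.

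## V. Triangle-Wise Adaptive Algorithms

We now give an example that separates the recursion of [1] from both bounds. Take the complete tripartite graph with parts of size $\Delta$. Let $\mathcal S$ be the set of edges between the first two parts, so that each candidate has exactly one edge in $\mathcal S$. Reduce the input variance on $\mathcal S$ to some $\beta\in[0,1/\Delta]$. Only edges of $\mathcal S$ are sampled, with masks independent of the signals and indicators.

Define the residual $e_i(n)=y_i(n)-\mathbf c_i(n)^T\hat{\mathbf t}_i(n-1)$.

**Definition 1.** A tracker is *triangle-wise* if each $\hat t_j(n)$ lies in $[0,1]$ and is a function of the masks, private randomness, and the pairs $(e_i(n'),c_{ij}(n'))$ at the sampling times $n'\le n$ of the edge $i\in\mathcal S$ of $j$.

With the filter fixed at its true value, the recursion of [1, Sec. IV] becomes

$$\hat t_j(n)=\mathcal H_{\lambda_0}^{\lambda_1}\big[\hat t_j(n-1)+2\mu_2d_i(n)c_{ij}(n)e_i(n)\big],$$

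where $\mathcal H_{\lambda_0}^{\lambda_1}$ is a scalar thresholding map into $[0,1]$. It is triangle-wise for all step-sizes and thresholds, including time-varying ones.

**Theorem 3.** *In this example, with Assumptions 1–4 otherwise unchanged, every triangle-wise tracker has $\mathrm{MSD}\ge\Delta^{1-o(1)}$. The upper bounds of Theorems 1 and 2 remain attainable by sampling only $\mathcal S$.*

*Proof:* See Appendix D.

## VI. Conclusions

For a known first-order upper filter in the sparse Gaussian regime, we determined the optimal tracking exponents with and without independent sampling. The gap between them cannot be closed by optimizing the sampling probabilities or the estimator.

The matching trackers use exhaustive search, and the burst schedule respects an average sampling budget rather than a peak budget. The LMS lower bound is proved only for the example of Section V. Efficient decoding, higher powers of $\mathbf L_u$ and dense sampling are not treated here.

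## Appendix A: Preliminary Results

### A. Information in a Window

Fix $a\in(0,1)$. Consider a window of $L$ instants, relabelled $1,\dots,L$, with $\varepsilon\Delta L\le\Delta^a$ and $\varepsilon\Delta L\sim\Delta^a$. Then $\bar pEL\sim E\Delta^a/(3\rho)$. An indicator differs at times $0$ and $L$ with probability $q_L\sim\varepsilon L$, so

$$Th_b(q_L)=(\rho(1-a)+o(1))\,\bar pEL\log\Delta.\tag{2}$$

Rounding $\hat t_j$ gives the wrong bit with probability at most $4\mathbb E(t_j-\hat t_j)^2$. Fano's inequality and the bound $h_b(z)\le z\log\Delta+1/\Delta$ yield

$$\sum_jH(t_j(L)\mid\hat t_j(L))\le4\log\Delta\;\mathbb E\|\mathbf t(L)-\hat{\mathbf t}(L)\|^2+E/3.\tag{3}$$

Declare some candidates *active*, and let $W$ be a set containing all their edges. Let $s$ be the expected number of samples on $W$ in the window. Write $\mathcal D=(X,D,Y)$ for the inputs $\mathbf x(0),\dots,\mathbf x(L-1)$, the masks and the observed outputs (1) of the window.

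The side information $\mathcal G$ consists of the indicators, masks and outputs up to time $0$, all inputs outside $X$, all private randomness of the tracker and policy, and the trajectories of the inactive candidates. Independent masks are treated as external variables, so those in the window are not part of $\mathcal G$.

**Lemma 1.** *Uniformly over policies, the active trajectories satisfy*

$$I(\mathbf t_{\rm act};\mathcal D\mid\mathcal G)\le(a/2+o(1))\,s\log\Delta+o(\bar pEL).$$

*Proof:* Subtract from each output the part known from $(\mathcal G,X)$. What remains is $\xi_i(n)+v_i(n)$, where $\xi_i(n)=\mathbf c_i(n)^T\boldsymbol\delta$. Here $\delta_j=t_j(n)-t_j(0)$ for active $j$, and $\delta_j=0$ otherwise. Outside $W$, we have $\xi_i(n)=0$.

The $\delta_j$ are independent and symmetric, and $\|\boldsymbol\delta\|^2$ is binomial with mean at most $\Delta^a$. Given $\boldsymbol\delta$, the variable $\xi_i(n)$ is Gaussian with variance $2\|\boldsymbol\delta\|^2+(\mathbf 1^T\boldsymbol\delta)^2$. Khintchine's inequality gives $\mathbb E\,\xi_i(n)^{2k}=O(\Delta^{ak})$ for each fixed $k$.

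Fix $\eta>0$ and put $\Sigma=\sigma^2+\Delta^{a+\eta}$. The mutual information is at most the expected divergence from any reference law that does not depend on $\mathbf t_{\rm act}$. Choose the law with the same inputs and policy, in which the remainders are independent, $\mathcal N(0,\Sigma)$ on $W$ and $\mathcal N(0,\sigma^2)$ elsewhere. The chain rule bounds the divergence by

$$\sum_{n\le L}\sum_{i\in W}\mathbb E\Big\{d_i(n)\Big[\frac12\log\frac{\Sigma}{\sigma^2}+\frac{\xi_i(n)^2}{2\Sigma}\Big]\Big\}.$$

Now use $d\,\xi^2/\Sigma\le d+(\xi^2/\Sigma)^k$ with $k\eta>C$. The last terms sum to $O(EL\Delta^{-k\eta})=o(\bar pEL)$. Since $\eta$ is arbitrary, the claim follows. ∎

### B. Decoding Tools

We write *w.o.p.* (with overwhelming probability) when the failure probability is $\Delta^{-\omega(1)}$. By Assumption 4, this permits union bounds over all edges and over all the time intervals used below. W.o.p., every input and noise entry in such an interval has modulus at most $\log\Delta$.

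Let $\|\boldsymbol\delta\|_*^2=2\|\boldsymbol\delta\|^2+(\mathbf 1^T\boldsymbol\delta)^2$ be the variance of $\mathbf c_i(n)^T\boldsymbol\delta$. For fixed $\boldsymbol\delta\ne\mathbf 0$,

$$\mathbb P\{|\mathbf c_i(n)^T\boldsymbol\delta|\le2\Gamma\}\le2\Gamma/\|\boldsymbol\delta\|_*.\tag{4}$$

Fix a large integer $Q$. A random colouring shows that the edges can be given colours $1,\dots,Q$ so that at most $3T/Q$ candidates have a repeated colour. Let $A_i$ contain the candidates at $i$ that have no edge of smaller colour. Add other candidates at $i$, if necessary, until $m_i=|A_i|\ge\Delta/Q$. For large $\Delta$,

$$\sum_im_i\le(1+10/Q)T.\tag{5}$$

A candidate at $i$ outside $A_i$ is *foreign* to $i$. It belongs to $A_{i'}$ for an edge $i'$ of smaller colour. We decode in order of colour, so estimates of foreign candidates are always available.

The *residual* of $\mathbf z\in\{0,1\}^{A_i}$ is computed from (1) after completing $\mathbf z$ with these estimates. If two vectors have residuals of modulus at most $\Gamma$, their difference satisfies the event in (4). That event does not involve the foreign estimates.

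**Lemma 2.** *Suppose edge $i$ is sampled at $B$ instants. Let $\mathbf z(n)\in\{0,1\}^\Delta$ be estimates that do not use the inputs or noise entering (1) at these instants. Suppose that $\|\mathbf z(n)-\mathbf t_i(n)\|_*^2\le K$ and $B\ge(1+K)\log^2\Delta$. Then, w.o.p., rounding the average of*

$$z_j(n)+\tfrac12u_{ij}(n)\big(y_i(n)-\mathbf c_i(n)^T\mathbf z(n)\big)$$

*recovers every indicator at $i$ that is constant over these instants.*

*Proof:* Condition on the trajectories, the sampling times and the estimates. In our applications, the sampling times are independent of the signals. The terms are then independent, with means $t_j(n)$ and sub-exponential norms $O(\sqrt{1+K})$. Bernstein's inequality bounds the probability of a deviation of $1/2$ by $2\exp(-\Omega(B/(1+K)))$. ∎

## Appendix B: Proof of Theorem 1

### A. Lower Bound

Take $0<a<2\rho/(1+2\rho)$, so that $\rho(1-a)>a/2$. Let all candidates be active. By (2) and Lemma 1,

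$$H(\mathbf t(L)\mid\mathcal G,\mathcal D)\ge\big[(\rho(1-a)-o(1))\bar pEL-(a/2+o(1))s\big]\log\Delta.$$

The left side is at most the sum in (3). The long-run average of $s$ over window positions is at most $\bar pEL$. Hence $\mathrm{MSD}=\Omega(\Delta^a)$.

### B. Upper Bound

Take $2\rho/(1+2\rho)<a<1$ and a small $\eta>0$. Set

$$L=\lfloor\Delta^{a-1}/\varepsilon\rfloor,\qquad\nu_i=\lceil(1+\eta)m_i\Delta^{a-1}\rceil,\qquad B_i=\Big\lceil\nu_i\frac{1-a+\eta}{a/2-\eta}\Big\rceil.$$

Divide time into periods of length $L\gg\Delta$. The first $2\Delta$ instants of a period form its *burst*, which is used as follows.

1. Edge $i$ is sampled in the first $B_i$ instants. In every $\Delta$-th period, including the first, it is sampled in the first $\Delta$ instants instead. We call this a *reset*.
2. The second half of the burst contains $Q$ disjoint blocks of length $\lceil\Delta^{a-\eta/2}\rceil$. Edges of colour $l$ are sampled in block $l$.

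By (5), the average number of samples per period is at most

$$(1+o(1))(1+10/Q)(1+\eta)\frac{1-a+\eta}{a/2-\eta}\cdot\frac{E\Delta^a}{3}.$$

Since $\rho(1-a)<a/2$, this is below $\bar pEL$ for small $\eta$ and large $Q$.

W.o.p., $A_i$ undergoes at most $\nu_i$ flips per period. Each edge also sees at most $\log\Delta$ flips per burst, since their mean is $2\varepsilon\Delta^2=o(1)$. We show that, w.o.p., each burst recovers every indicator that does not flip during it. The proof is by induction on colours and on the periods since the last reset.

At edge $i$, list the vectors within Hamming distance $\nu_i$ of the previous estimate on $A_i$. At a reset, list all vectors. Select a listed vector whose residuals in step 1 have modulus at most $\Gamma=\log^3\Delta$. By induction, the true state at the start of the period is listed and passes this test.

The list is independent of the current inputs. Outside resets, it has at most $(3\Delta/\nu_i)^{\nu_i}=\Delta^{(1-a+o(1))\nu_i}$ elements. By (4), a vector whose error satisfies $\|\boldsymbol\delta\|_*^2\ge\Delta^{a-\eta}$ passes together with the truth with probability at most

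$$\Delta^{-(a/2-\eta)B_i}\le\Delta^{-(1-a+\eta)\nu_i}.$$

At a reset, the corresponding union bound is $2^\Delta\Delta^{-(a/2-\eta)\Delta}$. Thus, w.o.p., no such vector passes. Lemma 2, applied to the block in step 2 with $K=O(\Delta^{a-\eta})$, completes the induction.

The tracker outputs the estimate from the last completed burst. W.o.p., it errs only on candidates that flipped in the last $2L$ instants. Hence $\mathrm{MSD}\le2\varepsilon LT/E+o(1)=O(\Delta^a)$. Letting $a$ approach $2\rho/(1+2\rho)$ from both sides proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Put $w=\log^4\Delta$ and divide time into *frames* of length $\ell=\Theta(w/\bar p)$. Frame $r$ consists of the instants $r\ell+1,\dots,(r+1)\ell$. A *path* is a sequence of states at the times $r\ell$. Along a path, an indicator changes at each step with probability $q\sim\varepsilon\ell=\Theta(w/\Delta)$.

### A. Counting Pairs of Paths

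Consider two paths of $\tau$ steps on at most $\Delta$ coordinates. At step $r$, suppose that $\alpha_r^0$ coordinates change in both paths, $\alpha_r^+$ disagreements appear, and $\alpha_r^-$ disagreements disappear. These numbers form the *profile*, which takes at most $(\Delta+1)^{3\tau}$ values.

Let $k_r$ be the Hamming distance between the paths, and let $f_r$ be the average of their numbers of changes. Then

$$k_{r+1}-k_r=\alpha_r^+-\alpha_r^-,\qquad2f_r=2\alpha_r^0+\alpha_r^++\alpha_r^-.$$

**Lemma 3.** *The number of pairs with given initial states and profile is at most $\exp\Phi$, where*

$$\Phi=\sum_{r<\tau}f_r\big[\log\Delta+\log(1+k_r)+\log(4+8f_r)\big]+(k_0+k_\tau)\log(1+\Delta).$$

*Proof:* Step $r$ admits at most $\Delta^{\alpha_r^0+\alpha_r^+}(1+k_r)^{\alpha_r^-}4^{f_r}$ choices. Moreover,

$$\alpha_r^0+\alpha_r^+=f_r+\tfrac12(k_{r+1}-k_r),\qquad\alpha_r^-\le f_r-\tfrac12(k_{r+1}-k_r).$$

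The increments multiplying $\log\Delta$ telescope. Since $|k_{r+1}-k_r|\le2f_r$,

$$\Big|(k_{r+1}-k_r)\log(1+k_r)-\int_{k_r}^{k_{r+1}}\log(1+z)\,dz\Big|\le2f_r\log(1+2f_r).$$

The integrals telescope as well, which gives the bound. ∎

### B. Lower Bound

Fix $0<a<\min\{1,2\rho\}$ and choose $\rho_0$ with $a/2<\rho_0<\min\{\rho,1/2\}$. Let $\sum_ip_i\le\bar pE$. All estimates below are uniform in the $p_i$.

*Step 1: A balanced subproblem.* For a small $\eta>0$, replace $p_i$ by $\max\{p_i,\eta\bar p\}$. This can only help, since the tracker may discard samples. Call a candidate *light* if all its edges have $p_i\le\bar p/\eta$. At most $\eta E$ edges violate this condition, so at least $(1-3\eta)T$ candidates are light.

Assign as many light candidates as possible to one of their own edges, giving edge $i$ at most $m_i=\lfloor\rho_0p_i/\varepsilon\rfloor$ of them. In this subsection, $A_i$ denotes the set assigned to $i$. Since $\sum_im_i\le(1+\eta)(\rho_0/\rho)T$, a fixed positive fraction of the $T$ candidates is light and unassigned when $\eta$ is small.

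Let $W$ be the smallest set that contains all edges of the unassigned light candidates and that contains, with any edge $i$, all edges of the candidates in $A_i$. Every $i\in W$ has $|A_i|=m_i$. Otherwise, shifting assignments along a shortest alternating path to $i$ would assign one more candidate.

Each edge lies in $\Delta$ candidates, so $|W|=\Omega(E)$. On $W$, we have $p_i=\Theta(\bar p)$ and $m_i\varepsilon\sim\rho_0p_i$. Declare the candidates in $\bigcup_{i\in W}A_i$ active.

Take a window as in Appendix A, made of $R$ whole frames. Then $s=L\sum_{i\in W}p_i=\Theta(E\Delta^a)$ and $R|W|=\Theta(s/w)$. The active path $Z=(Z_0,\dots,Z_R)$ satisfies

$$H(Z\mid\mathcal G)=R\sum_{i\in W}m_ih_b(q)=(\rho_0+o(1))s\log\Delta.\tag{6}$$

We claim that the data and the end states leave negligible uncertainty about the path:

$$H(Z\mid\mathcal G,\mathcal D,Z_R)=o(s\log\Delta).\tag{7}$$

Given (7), Lemma 1 yields

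$$\begin{aligned}H(Z_R\mid\mathcal G,\mathcal D)&=H(Z\mid\mathcal G)-I(Z;\mathcal D\mid\mathcal G)-H(Z\mid\mathcal G,\mathcal D,Z_R)\\&\ge(\rho_0-a/2-o(1))s\log\Delta.\end{aligned}$$

By (3), $\mathrm{MSD}=\Omega(\Delta^a)$. It remains to prove (7).

*Step 2: A second posterior path.* Put $\mathcal C=(\mathcal G,D,Z_R)$. Let $Z'$ be a conditionally independent copy of $Z$ given $(\mathcal C,X,Y)$. The two paths agree at both ends and have the same joint law with $(\mathcal C,X,Y)$. Since $X$ is independent of $(\mathcal C,Z)$,

$$\begin{aligned}H(Z\mid\mathcal C,X,Y)&=H(Z'\mid\mathcal C,X,Y,Z)\\&\le H(Z'\mid\mathcal C,Z)-I(X;Z'\mid\mathcal C,Z)\\&\le H(Z'\mid\mathcal G,Z)-I(X;Z,Z',D).\end{aligned}\tag{8}$$

Let $k_{ir}$ be the distance between $Z_r$ and $Z'_r$ on $A_i$, and define

$$\Lambda=\sum_{i\in W}\sum_{r<R}p_i\ell\;\mathbb E\log(1+k_{ir})\le s\log(1+\Delta).$$

We bound both terms of (8) using $\Lambda$.

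*Step 3: The entropy term.* Apply Lemma 3 on each $A_i$. The boundary term vanishes. Each $f_r$ is the average of two binomial variables with mean $\bar f_i=m_iq=(\rho_0+o(1))p_i\ell=\Theta(w)$. Consequently,

$$\mathbb E\{f_r\log(1+k_{ir})\}\le\bar f_i\,\mathbb E\log(1+k_{ir})+\sqrt{\bar f_i}\,\log(1+\Delta).$$

Also, $\mathbb E\{f_r\log(4+8f_r)\}=O(w\log w)$, and describing the profile costs $O(\log\Delta)$ per step. Each error term is $o(w\log\Delta)$. Summing gives

$$H(Z,Z'\mid\mathcal G)\le\rho_0s\log\Delta+\rho_0\Lambda+o(s\log\Delta).$$

Subtracting (6), we obtain

$$H(Z'\mid\mathcal G,Z)\le\rho_0\Lambda+o(s\log\Delta).\tag{9}$$

*Step 4: The information term.* For $i\in W$ and $n$ in frame $r$, let

$$\zeta_i(n)=\sum_{j\ni i,\ j\text{ active}}c_{ij}(n)\,[Z_r-Z'_r]_j.$$

Predict $y_i(n)$ from $Z_r$ and the inactive trajectories. Given $D$, the error has second moment at most $3\Delta\varepsilon\ell+\sigma^2=O(w)$. The same holds for $Z'_r$, by equality of the joint laws. Since $\zeta_i(n)$ is the difference of these errors,

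$$\mathbb E\{d_i(n)\zeta_i(n)^2\}=O(p_iw).\tag{10}$$

For each $j\in A_i$, fix an edge $\phi(j)\ne i$ of $j$. Call $j$ *private* at a sample $(i,n)$ if no other edge of $W$ sampled at time $n$ belongs to a candidate containing $\phi(j)$. The input on $\phi(j)$ then enters $\zeta_i(n)$ with coefficient $\pm[Z_r-Z'_r]_j$, and enters no other sampled $\zeta$. Let $k'_i(n)$ count the private candidates in $A_i$ on which $Z_r$ and $Z'_r$ differ. Set

$$g=\sum_{n\le L}\sum_{i\in W}d_i(n)\Big[\frac12\log\Big(1+\frac{k'_i(n)}w\Big)-\frac{\zeta_i(n)^2}{2w}\Big].$$

Fix $(Z,Z',D)$ and draw $X$ from its marginal law. Given all inputs except the private ones, the sampled $\zeta_i(n)$ are independent Gaussians with variances $k'_i(n)$. A Gaussian variable $\zeta$ with variance $k'$ and any mean satisfies $\mathbb E\exp(-\zeta^2/2w)\le(1+k'/w)^{-1/2}$. Hence $\mathbb E\exp g\le1$ under the product law. The Donsker–Varadhan inequality and (10) give, under the true law,

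$$I(X;Z,Z',D)\ge\mathbb Eg\ge\frac12\,\mathbb E\sum_{n,i}d_i(n)\log\Big(1+\frac{k'_i(n)}w\Big)-O(s).\tag{11}$$

Fix a small $\theta>0$. Call $(i,r)$ *good* if edge $i$ has at least $(1-\theta)p_i\ell$ samples in frame $r$, and each $j\in A_i$ fails to be private in at most $\theta p_i\ell$ of them. At any sample, a given $j$ fails to be private with probability at most $(2\Delta+1)\bar p/\eta=o(1)$. By independence of the masks and Chernoff's bound, $(i,r)$ is good with probability at least $1-(\Delta+1)\exp(-\Omega(w))=1-o(1)$.

For a good pair, double counting shows that at most $2\theta p_i\ell$ samples have $k'_i(n)<k_{ir}/2$. This holds however the disagreements depend on the masks. The pair therefore contributes at least

$$(1-3\theta)p_i\ell\,[\log(1+k_{ir})-\log(2w)]$$

to the sum in (11). Pairs that are not good account for $o(s\log\Delta)$ in $\Lambda$. Since $\theta$ is arbitrary,

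$$I(X;Z,Z',D)\ge\tfrac12\Lambda-o(s\log\Delta).\tag{12}$$

By (9) and (12), the right side of (8) is at most $(\rho_0-\frac12)\Lambda+o(s\log\Delta)$. As $\rho_0<1/2$, this proves (7).

### C. Upper Bound

For $\rho\ge1/2$, the constant estimate suffices. Otherwise, fix $2\rho<a<1$, and choose $\rho_1,\rho_2$ with $\rho<\rho_1<a\rho_2$ and $\rho_2<1/2$. Use the colours and sets $A_i$ of Appendix A, and put

$$p_i=\frac{\varepsilon m_i}{(1-1/Q)\rho_1}=\Theta(\bar p).$$

By (5), the rate is at most $\bar p$ for large $Q$. The decoder reserves the instants $n\equiv l\pmod{Q^2}$ for colour $l$, where $1\le l\le Q$. All other instants are *free*. Take $\ell$ divisible by $Q^2$.

The tracker processes the last $3Q\Delta$ complete frames. We prove the following statement by induction on $l$.

> W.o.p., the candidates in the sets $A_i$ of colour $l$ can be estimated at every time $n$ outside the first $2l\Delta$ and the last $O(w\Delta^a)$ frames. The estimate of $t_j(n)$ is correct unless $j$ flips in $[n,n+g_l/\bar p]$, where $g_l$ is a fixed power of $\log\Delta$. Instants reserved for larger colours are not used.

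Put $g_0=w$. Fix an edge $i$ of colour $l$, and work on the frames retained for the smaller colours. W.o.p., its foreign estimates contain $O(g_{l-1})$ errors at each time, by Chernoff's bound on the number of flips.

The mean number of free samples per frame is $\bar s=(1-1/Q)p_i\ell=\Theta(w)$. The mean number of changes per step on $A_i$ is $\bar f=m_iq=\Theta(w)$, and $\bar f\le\rho_1\bar s$. Put $\gamma=1/\log\Delta$. W.o.p., every frame has at least $(1-\gamma)\bar s$ free samples, and the true path makes between $(1-\gamma)\bar f$ and $(1+\gamma)\bar f$ changes per step. We restrict attention to these events.

Call a path on $A_i$ *admissible* if it makes at most $(1+\gamma)\bar f$ changes per step, and its $r$-th state has residuals of modulus at most $\Gamma$ at all free samples of frame $r$. For a sufficiently large power $\Gamma$ of $\log\Delta$, the true path is admissible w.o.p. The decoder selects any admissible path.

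Let $k_r$ be the distance of a fixed path from the truth. By (4), both can pass frame $r$ only on an event of probability at most

$$\big(2\Gamma/\sqrt{2k_r}\big)^{(1-\gamma)\bar s}\le(1+k_r)^{-\rho_2\bar s}\qquad(k_r\ge k^*),\tag{13}$$

where $k^*\ge w$ is a sufficiently large power of $\log\Delta$. Given the trajectories and masks, these events are independent across frames. W.o.p., no admissible path contains a segment of either of the following kinds.

**(i)** There are $\tau$ consecutive frames with $k_r>\Delta^a$, and the first has $k_r\le\tau$.

At a given position there are at most $(\Delta+1)^{\tau+(1+\gamma)\bar f\tau}$ such segments. Each passes with probability at most $\Delta^{-a\rho_2\bar s\tau}$. Since $\rho_1<a\rho_2$, the product is at most $\exp(-\bar s\tau)$.

**(ii)** We have $k_r\ge k^*$ for $r_0\le r\le r_0+\tau$, and $k_{r_0}+k_{r_0+\tau}\le\tau$.

Condition on the true state at $r_0$. There are at most $(\Delta+1)^{4\tau}$ choices of the competing initial state and the profile. For each, Lemma 3 counts the pairs of continuations, and each true continuation has probability at most $q^{(1-\gamma)\bar f\tau}$.

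Multiply these bounds by (13). Since $\log(1/q)=\log\Delta-O(\log w)$, the leading terms in $\log\Delta$ cancel up to $2\gamma\bar f\log\Delta=O(w)$ per step. The logarithm of the union bound is therefore at most the maximum, over the possible distances, of

$$\sum_{r=r_0}^{r_0+\tau-1}\Big[O(w\log w)-\big(\rho_2-(1+\gamma)\rho_1\big)\bar s\log(1+k_r)\Big].$$

This is at most $-\bar s\tau$ when the power defining $k^*$ is large enough.

We now use these two exclusions. By (i) with $\tau=\Delta$, one of the first $\Delta$ frames has $k_r\le\Delta^a$. The distance changes by $O(w)$ per step. By (i) again, each later excursion above $\Delta^a$ lasts fewer than $\lceil2\Delta^a\rceil$ frames. Thus $k_r=O(w\Delta^a)$ after the first $\Delta$ frames. By (ii), every run with $k_r\ge k^*$ in that range has length $O(w\Delta^a)$.

Discard the first $2\Delta$ and the last $O(w\Delta^a)$ frames. Every maximal run with $k_r\ge k^*$ that meets the remaining frames then has distance $O(k^*)$ at both ends. By (ii), its length is $O(k^*)$. Hence $k_r=O(wk^*)$ on all remaining frames.

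The selected path and the foreign estimates now have polylogarithmically many errors at each time. They do not use the instants reserved for colour $l$. W.o.p., an interval of length $g_l/\bar p$ contains $\Omega(g_l)$ samples of edge $i$ at those instants. For a sufficiently large power $g_l\ge g_{l-1}$, Lemma 2 completes the induction.

The tracker outputs the estimate for the latest retained time. W.o.p., it errs only on candidates that flipped in the last $O(w\Delta^a)$ frames. Therefore $\mathrm{MSD}=O(w^2\Delta^a)$. Letting $a$ decrease to $2\rho$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Fix any $a\in(0,1)$ and a window as in Appendix A, with all candidates active. Condition on the masks, and add the inputs on $\mathcal S$ to $\mathcal G$.

Fix $i\in\mathcal S$, and let $\mathbf e$ collect its $s_i$ residuals in the window. For each candidate $j$ at $i$, let $\omega_j$ consist of the trajectories of $t_j$ and $u_{ij}$ in the window. The $\omega_j$ are independent given $\mathcal G$. Since $\hat t_j(L)$ is a function of $(\mathcal G,u_{ij},\mathbf e)$,

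$$H(t_j(L)\mid\hat t_j(L))\ge h_b(q_L)-I(\omega_j;\mathbf e\mid\mathcal G).\tag{14}$$

Let $J$ be a uniformly random subset of the candidates at $i$. Independence gives

$$\frac12\sum_jI(\omega_j;\mathbf e\mid\mathcal G)\le\mathbb E_J\,I(\omega_J;\mathbf e\mid\mathcal G).\tag{15}$$

Expand the right side over the samples by the chain rule. At a sampling time $n$, put $\boldsymbol\delta=\mathbf t_i(n)-\hat{\mathbf t}_i(n-1)\in[-1,1]^\Delta$ and $K=\|\boldsymbol\delta\|^2$. Given only $\boldsymbol\delta$, the residual is centred Gaussian with variance

$$\sigma^2+2K+\beta(\mathbf 1^T\boldsymbol\delta)^2\le\sigma^2+3K.$$

This variance falls in one of $O(\log\Delta)$ dyadic intervals. Conditioning on the interval gives

$$\mathsf h(e_i(n))\le\tfrac12\mathbb E\log(\sigma^2+3K)+O(\log\log\Delta).$$

Now condition on $\mathcal G$, $\omega_J$, the earlier residuals and $\boldsymbol\delta$. The current noise and the $u_{ij}(n)$ with $j\notin J$ remain independent Gaussians. The conditional differential entropy is thus at least $\frac12\mathbb E\log(\sigma^2+2\|\boldsymbol\delta_{J^c}\|^2)$. Each sample therefore contributes at most

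$$\frac12\,\mathbb E\log\frac{\sigma^2+3K}{\sigma^2+2\|\boldsymbol\delta_{J^c}\|^2}+O(\log\log\Delta).$$

Over the choice of $J$, the quantity $\|\boldsymbol\delta_{J^c}\|^2$ has mean $K/2$ and variance at most $K/4$. By Chebyshev's inequality, it is below $K/4$ with probability at most $4/K$. The ratio inside the logarithm hence has mean at most $7+12/\sigma^2$. It follows that (15) is $O(s_i\log\log\Delta)$.

Sum (14) over all candidates, and average over masks and window positions. By (2), the result is at least $(\rho(1-a)-o(1))\bar pEL\log\Delta$. Then (3) gives $\mathrm{MSD}=\Omega(\Delta^a)$ for every $a<1$.

For the upper bounds, give all edges of $\mathcal S$ colour $1$, let $A_i$ contain all candidates at $i\in\mathcal S$, and leave the other edges unused. Then $\sum_im_i=T$, and there are no foreign candidates. The constructions of Appendices B and C apply unchanged with $\|\boldsymbol\delta\|_*^2=2\|\boldsymbol\delta\|^2+\beta(\mathbf 1^T\boldsymbol\delta)^2$. ∎
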